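# Joint and two-sided ambiguous chance constraints with moment and unimodality information

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Jiang, and Mathieu recast a single ambiguous chance constraint as a set of second-order cone (SOC) constraints when the uncertainty is α-unimodal with known first two moments and the mode is feasible. This paper goes beyond their theorem in three directions. First, for every α > 0 and every risk level, a joint chance constraint with any number of fixed rows and a feasible mode is convex in its right-hand sides. This follows from a Brunn–Minkowski inequality for the worst-case probability, whose optimal exponents we determine. Second, a two-sided constraint with a decision-dependent row and a feasible mode is equivalent to an infinite set of SOC constraints. Third, we address their question on a single constraint with an infeasible mode. For α ≥ 1, the feasible region is a union of two explicit convex sets. For every α, in dimension at least two, a threshold on the moments separates the case where the mode is automatically feasible from the case where systems of such constraints are NP-hard.

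**Keywords** Ambiguity · Joint chance constraints · Unimodality · Brunn–Minkowski inequality · Second-order cone representation · Separation

**Mathematics Subject Classification** 90C15 · 90C22 · 90C34 · 52A40

## 1 Introduction

A decision $x$ taken under uncertainty is commonly required to satisfy an inequality $a(x)^\top\xi\le b(x)$ with high probability. Here $\xi\in\mathbb R^T$ is random, and $a(x)$ and $b(x)$ are affine in $x$. If the distribution of $\xi$ is only known to lie in a set $\mathcal D_\xi$, the requirement becomes the ambiguous chance constraint (ACC)

$$\inf_{\mathbb P_\xi\in\mathcal D_\xi}\mathbb P_\xi\{a(x)^\top\xi\le b(x)\}\ge1-\epsilon,\tag{1}$$

where $\epsilon\in(0,1)$.

Most systems are safe only if several inequalities hold together. When capacities $b_i(x)$ must cover $N$ fixed linear combinations of the uncertainty, the appropriate model is the joint ACC

$$\inf_{\mathbb P_\xi\in\mathcal D_\xi}\mathbb P_\xi\{a_i^\top\xi\le b_i(x),\ i=1,\dots,N\}\ge1-\epsilon.\tag{2}$$

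When a controlled quantity, such as the flow on a transmission line, must stay between two limits, it is the two-sided ACC

$$\inf_{\mathbb P_\xi\in\mathcal D_\xi}\mathbb P_\xi\{-v(x)\le a(x)^\top\xi\le u(x)\}\ge1-\epsilon.\tag{3}$$

The functions $b_i$, $u$, and $v$ are affine. Dividing the risk $\epsilon$ among copies of (1) approximates (2) and (3) conservatively. Our aim is to represent them exactly.

### 1.1 Ambiguity set and assumptions

Fix $\alpha>0$. A distribution $\mathbb P_\xi$ is α-unimodal about 0 if $t^\alpha\mathbb P_\xi(S/t)$ is nondecreasing in $t>0$ for every Borel set $S$. The case $\alpha=T$ is star-unimodality, under which a density is nonincreasing along rays from 0. Following [8], we take

$$\mathcal D_\xi=\{\mathbb P_\xi:\ \mathbb E[\xi]=\mu,\ \mathbb E[\xi\xi^\top]=\Sigma,\ \mathbb P_\xi\text{ is α-unimodal about }0\},$$

and we write

$$\gamma=\frac{\alpha}{\alpha+1},\qquad \nu=\frac{\alpha+1}{\alpha}\,\mu,\qquad \Lambda=\Big[\frac{\alpha+2}{\alpha}\,\Sigma-\nu\nu^\top\Big]^{1/2}.$$

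**Assumption 1** The matrix $\frac{\alpha+2}{\alpha}\Sigma-\nu\nu^\top$ is positive definite.

**Assumption 2** The mode is feasible. That is, the right-hand sides $b(x)$, $b_i(x)$, $u(x)$, and $v(x)$ are nonnegative.

Both assumptions come from [8]. The first is in force throughout, and the second is dropped in Sect. 4. Under both, Theorem 1 of Li, Jiang, and Mathieu [8] states that ACC (1) is equivalent to

$$\nu^\top a(x)+\sqrt{\frac{1-\epsilon-\tau^{-\alpha}}{\epsilon}}\,\|\Lambda a(x)\|\le\tau b(x),\qquad\forall\tau\ge(1-\epsilon)^{-1/\alpha}.\tag{4}$$

Let $\mathcal D_Z$ be the set of distributions with mean $\nu$ and covariance $\Lambda^2$. A *quadratic* is a polynomial of degree at most two. We use three known facts.

- **Representation** ([3, Theorem 3.5]). $\mathbb P_\xi\in\mathcal D_\xi$ if and only if $\xi$ is distributed as $U^{1/\alpha}Z$, where $\mathbb P_Z\in\mathcal D_Z$ and $U$ is uniform on $(0,1)$ and independent of $Z$.
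- **Duality** ([7], [12, Proposition 3.4]). Let $g$ be bounded and Borel, and let the covariance be positive definite. Then $\inf_{\mathcal D_Z}\mathbb E[g(Z)]$ equals the maximum of $\mathbb E[q(Z)]$ over quadratics $q\le g$, and this maximum is attained.
- **Projection** ([11, Theorem 1]). As $\mathbb P_Z$ ranges over $\mathcal D_Z$, the law of $a^\top Z$ ranges over all laws with mean $\nu^\top a$ and standard deviation $\|\Lambda a\|$.

### 1.2 Relations to the prior work

The closest result is representation (4). A semidefinite representation of (1) with bounded second moments appears in [4]. Later work treats misspecified modes [9] and approximations of (4) [10], again for one inequality and a feasible mode. Whether (1) has a tractable reformulation without Assumption 2 is posed as a question in [8, Sect. 6].

For several inequalities, Van Parys, Goulart, and Kuhn [16] compute the worst-case probability of a *given* polytope under α-unimodality, extending the moment bounds of [17]. For optimization, Yang et al. [20] use an inner approximation of a joint ACC with unimodality. Convexity of joint ACCs has been established for other ambiguity sets, including those based on mean and dispersion [5], special moment constraints [19], and Wasserstein balls around log-concave laws [13].

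Xie and Ahmed [18] give an exact SOC representation of (3) without unimodality, and Shen and Jiang [14] study a Wasserstein version. Ion, Klaassen, and van den Heuvel [6, Theorem 6.3] evaluate the worst-case probability for a range of intervals when $\alpha=1$ and the mean equals the mode.

The contributions of this paper are the following.

1. We prove that the worst-case probability in (2), raised to the power $1/\alpha$, is concave in the nonnegative right-hand sides, and we find all power transformations with this property (Theorem 1). Under Assumption 2, ACC (2) is therefore equivalent to an infinite set of linear inequalities, which can be separated by conic programming (Theorem 2). For $\alpha\le1$, convexity of (2) is elementary. To our knowledge it is new for all $\alpha>1$, which includes star-unimodality in every dimension $T\ge2$.
2. Under Assumption 2, we represent ACC (3) exactly by SOC constraints for every $\alpha$ and $\epsilon$, with no relation imposed between mean and mode (Theorem 3).
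3. For $\alpha\ge1$, we represent ACC (1) without Assumption 2 as a disjunction of two convex systems (Theorem 4). For every $\alpha$ and $T\ge2$, we show that either Assumption 2 is implied by the constraint or systems of ACCs are NP-hard (Theorem 5).

Sections 2, 3, and 4 treat these three topics in turn. Section 5 lists the remaining questions.

## 2 Representation of the joint ambiguous chance constraint

For $b_1,\dots,b_N\ge0$, let $\Phi(b_1,\dots,b_N)$ denote the left-hand side of (2). We homogenize by adding a row with index 0. Put $\ell_0(z)=1$ and $\ell_i(z)=a_i^\top z$ for $i\ge1$. For $b\in\mathbb R^{N+1}_+$, define

$$g_b(z)=\min\{(b_i/\ell_i(z))^\alpha:\ \ell_i(z)>0\},\qquad\Psi(b)=\inf_{\mathbb P_Z\in\mathcal D_Z}\mathbb E[g_b(Z)].$$

When $b_0=1$, the probability that $U^{1/\alpha}z$ satisfies all $N$ inequalities is $g_b(z)$. Hence $\Phi=\Psi(1,\cdot)$. The function $\Psi$ is nondecreasing and homogeneous of degree $\alpha$. Dominated convergence and an exchange of infima give

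$$\Psi(b)=\inf_{\delta>0}\Psi(b+\delta\mathbf 1).\tag{5}$$

In particular, its superlevel sets are closed.

If $\alpha\le1$, then $g_b$ is concave in $b$, and so is $\Psi$. This argument fails for $\alpha>1$, and we work with the dual problem instead. Let $\mathcal Q$ be the convex set of strictly concave quadratics $q$ with $\mathbb E[q(Z)]=1$, and define

$$h_i(q)=\max_z\ [\ell_i(z)]_+^{\gamma}\,[q(z)]_+^{1-\gamma},\qquad i=0,\dots,N.$$

These functions are continuous on $\mathcal Q$, because the sets $\{q\ge0\}$ are bounded locally uniformly in $q$.

**Proposition 1** *If $b>0$, then $\Psi(b)>0$ and*

$$\Psi(b)^{\gamma-1}=\inf_{q\in\mathcal Q}\ \max_{0\le i\le N}\ h_i(q)/b_i^{\gamma}.$$

*Proof* Let $q\in\mathcal Q$ and $t>0$. Since $\alpha(1-\gamma)=\gamma$, we have $tq\le g_b$ if and only if $t^{1-\gamma}h_i(q)\le b_i^\gamma$ for all $i$. Every such pair $(t,q)$ gives $\Psi(b)\ge t$, so $\Psi(b)>0$.

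Conversely, an optimal dual quadratic is bounded above and hence concave. Subtracting $\delta\|z\|^2$ for small $\delta>0$ turns it into a minorant $tq$ with $q\in\mathcal Q$ and $t$ arbitrarily close to $\Psi(b)$. □

We will show that every nonnegative combination of the $h_i$ is quasiconvex. This requires a standard convexity test and a variance inequality. The link between variance inequalities and concavity of Brunn–Minkowski type is classical [1, 2]. The inequality below is specific to ratios of quadratics, and it holds for arbitrary weights.

**Lemma 1** *Let $f$ be continuous on an interval. Suppose that near every interior point $t_0$ there is a $C^2$ function $\underline f\le f$ with $\underline f(t_0)=f(t_0)$ and $\underline f''(t_0)\ge0$. Then $f$ is convex.*

*Proof* Otherwise, for some $\delta>0$ and some affine function $l$, the function $f(t)+\delta t^2-l(t)$ has an interior local maximum $t_0$. Then $\underline f(t)+\delta t^2-l(t)$ also has a local maximum at $t_0$, although its second derivative there is positive. □

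**Lemma 2** *Let $q$ be a strictly concave quadratic and let $\pi$ be any quadratic. On $\{q>0\}$, define*

$$\rho=\frac\pi q,\qquad M=\frac{\nabla q\nabla q^\top}{\gamma q^2}-\frac{\nabla^2q}{q}\succ0,\qquad r=\big(\gamma^{-1}\nabla\rho^\top M^{-1}\nabla\rho\big)^{1/2}.$$

*For finitely many points $z_i\in\{q>0\}$ and weights $w_i\ge0$ that sum to one,*

$$\sum_iw_i\rho(z_i)^2-\Big(\sum_iw_i\rho(z_i)\Big)^2\le\sum_iw_i\,r(z_i)^2.$$

*Proof* A subscript $i$ denotes evaluation at $z_i$. Fix $i$ and $j$, put $d=z_j-z_i$ and $k=-\frac12d^\top\nabla^2q\,d\ge0$, and let a dot denote the derivative in direction $d$. Because $q$ and $\pi$ are quadratic,

$$\dot q_i=q_j-q_i+k,\qquad\dot q_j=q_j-q_i-k,\qquad2(\pi_j-\pi_i)=\dot\pi_i+\dot\pi_j.$$

Substituting $\pi=\rho q$ in the last identity yields

$$(q_i+q_j+k)(\rho_j-\rho_i)=q_i\dot\rho_i+q_j\dot\rho_j.\tag{6}$$

Moreover,

$$\gamma q_i^2\,d^\top M_id=\dot q_i^2+2\gamma kq_i\le\dot q_i^2+4kq_i=(q_i+q_j+k)^2-4q_iq_j.$$

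The Cauchy–Schwarz inequality therefore gives $q_i|\dot\rho_i|\le(q_i+q_j+k)r_i$. The same bound holds with $i$ and $j$ exchanged. By (6),

$$|\rho_j-\rho_i|\le r_i+r_j.$$

The intervals $[\rho_i-r_i,\rho_i+r_i]$ thus meet pairwise, so they have a common point $c$. The variance of the $\rho_i$ is at most $\sum_iw_i(\rho_i-c)^2\le\sum_iw_ir_i^2$. □

**Proposition 2** *For $y\in\mathbb R^{N+1}_+$, let $J_y=\sum_iy_ih_i$. Then $J_y^{\alpha+1}$ is convex on $\mathcal Q$.*

*Proof* We apply Lemma 1 at $t=0$ to a segment $q+t\pi$ in $\mathcal Q$. If $J_y(q)=0$, the zero function serves as the lower function. Otherwise, we restrict attention to the indices with $y_ih_i(q)>0$.

Let $z_i$ attain $h_i(q)$. Then $z_i$ is an interior maximizer of $\alpha\log\ell_i+\log q$, so $\alpha\nabla\ell_i/\ell_i=-\nabla q/q$ at $z_i$. Since $1+1/\alpha=1/\gamma$, the Hessian of this function at $z_i$ is $-M_i$, in the notation of Lemma 2. Put $d_i=M_i^{-1}\nabla\rho(z_i)$ and

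$$\phi_i(t)=\big[\alpha\log\ell_i+\log q+\log(1+t\rho)\big](z_i+td_i).$$

Then

$$\phi_i'(0)=\rho_i,\qquad\phi_i''(0)=-d_i^\top M_id_i+2\nabla\rho(z_i)^\top d_i-\rho_i^2=\gamma r_i^2-\rho_i^2.$$

For small $|t|$, the smooth function $\underline J(t)=\sum_iy_i\exp\{(1-\gamma)\phi_i(t)\}$ is at most $J_y(q+t\pi)$, with equality at $t=0$. Let $w_i=y_ih_i(q)/J_y(q)$ and $\bar\rho=\sum_iw_i\rho_i$. At $t=0$, Lemma 2 gives

$$\frac{\underline J'}{\underline J}=(1-\gamma)\bar\rho,\qquad\frac{\underline J''}{\underline J}=\gamma(1-\gamma)\sum_iw_i(r_i^2-\rho_i^2)\ge-\gamma(1-\gamma)\bar\rho^2=-\alpha\Big(\frac{\underline J'}{\underline J}\Big)^2.$$

This says that $(\underline J^{\alpha+1})''(0)\ge0$, and Lemma 1 applies. □

We can now prove the main theorem. Powers of vectors are taken componentwise.

**Theorem 1** *Let $\theta,s>0$. If*

$$\theta\ge\frac{\alpha}{\alpha+1}\qquad\text{and}\qquad s\le\frac\theta\alpha,\tag{7}$$

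*then $B\mapsto\Phi(B^{1/\theta})^s$ is concave on $\mathbb R^N_+$. In particular, $\Phi^{1/\alpha}$ is concave on $\mathbb R^N_+$. If (7) fails, then concavity fails for some instance with $T=N=1$.*

*Proof* First, let $F(B)=\Psi(B^{1/\gamma})^{1-\gamma}$ for $B>0$ in $\mathbb R^{N+1}$, and let $H(y)=\inf_{q\in\mathcal Q}J_y(q)$. The function $J_y(q)$ is continuous, linear in $y$, and quasiconvex in $q$ by Proposition 2. The set $Y=\{y\ge0:y^\top B=1\}$ is compact and convex, and $\mathcal Q$ is convex. Under these conditions, Sion's minimax theorem [15] allows the two optimizations to be exchanged. Proposition 1 then gives

$$\frac1{F(B)}=\inf_{q\in\mathcal Q}\max_{y\in Y}J_y(q)=\max_{y\in Y}H(y).$$

As $H$ is positively homogeneous,

$$F(B)=\min\{y^\top B/H(y):\ y\ge0,\ H(y)>0\}.$$

Thus $F$ is concave and nondecreasing.

Second, let $\theta\ge\gamma$. The function $\Psi(B^{1/\theta})^{\theta/\alpha}=F(B^{\gamma/\theta})^{\theta/\gamma}$ is positive, quasiconcave, and homogeneous of degree one on the open orthant. It is therefore concave there, and by (5) it is concave on the closed orthant. Setting $B_0=1$ and raising to the power $s\alpha/\theta\le1$ proves sufficiency.

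Finally, let $T=N=a_1=\Lambda=1$. By Cantelli's inequality, $\Phi(b)\to1$ as $b\to\infty$. We distinguish two cases.

*Case 1* If $s>\theta/\alpha$, take $\nu=2$. The uniform law on $\{1,3\}$ shows that $\Phi(b)\le b^\alpha$.

*Case 2* If $\theta<\gamma$, take $\nu=-1$. Cantelli's inequality gives $\Phi(0)\ge1/2$. For $0<b<1$, put $\delta=b^\gamma$. The two-point law in $\mathcal D_Z$ with an atom at $\delta$ shows that

$$\Phi(b)\le1-\frac{1-\delta}{1+(1+\delta)^2}=\frac12+O(b^\gamma).$$

In both cases, $\Phi(B^{1/\theta})^s$ is nondecreasing and nonconstant, with right derivative zero at $B=0$. Hence it is not concave. □

*Remark 1* For a compact convex set $C\ni0$, let $P(C)=\inf_{\mathcal D_\xi}\mathbb P_\xi(C)$. Take the $a_i$ from a dense sequence of unit vectors, take the $b_i$ to be values of support functions, and let $N\to\infty$. The decreasing limit commutes with the infimum. Theorem 1 thus yields the Brunn–Minkowski inequality

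$$P\big((1-t)C_0+tC_1\big)^{1/\alpha}\ge(1-t)P(C_0)^{1/\alpha}+tP(C_1)^{1/\alpha},\qquad t\in[0,1],$$

for any two such sets. The parameter $\alpha$ plays the role of the dimension.

To obtain a reformulation, we need supporting hyperplanes of $\Phi^{1/\alpha}$. For $\tau\in\mathbb R^N$ with $\tau>0$, consider the conic program

$$\begin{aligned}\min_{\eta\ge0,\,W}\quad&\sum_{i=0}^N\eta_i\\ \text{s.t.}\quad&W_i=\begin{bmatrix}X_i&d_i\\ d_i^\top&p_i\end{bmatrix}\succeq0\ \ (0\le i\le N),\qquad\sum_{i=0}^NW_i=\begin{bmatrix}\Lambda^2+\nu\nu^\top&\nu\\ \nu^\top&1\end{bmatrix},\\ &\eta_0\ge p_0,\qquad a_i^\top d_i\ge0,\quad\eta_i^{1-\gamma}(a_i^\top d_i)^\gamma\ge\tau_i^\gamma p_i\ \ (1\le i\le N).\end{aligned}\tag{8}$$

This splitting of the moment matrix is the evaluation technique of [16, 17]. Theorem 1 is what makes the resulting linearization globally valid. The program is feasible, as the proof below shows, and its sublevel sets are compact. Let $\eta(\tau)$ be the $\eta$-part of any optimal solution.

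**Theorem 2** *The optimal value of (8) is $\Phi(\tau)$. Under Assumption 2, joint ACC (2) is equivalent to the linear inequalities*

$$\eta_0(\tau)+\sum_{i=1}^N\frac{\eta_i(\tau)}{\tau_i}\,b_i(x)\ge(1-\epsilon)^{1/\alpha}\,\Phi(\tau)^{1-1/\alpha},\qquad\forall\tau>0.\tag{9}$$

*Proof* Set $\tau_0=b_0=1$. First, let $\mathbb P_Z\in\mathcal D_Z$. Partition $\mathbb R^T$ into Borel sets $S_i$ such that index $i$ attains the minimum defining $g_\tau$ on $S_i$. Let $W_i$ be the second-moment matrix of $(Z,1)\mathbf 1_{S_i}(Z)$, and let $\eta_i=\mathbb E[g_\tau(Z)\mathbf 1_{S_i}(Z)]$. On $S_i$ we have $g_\tau^{1-\gamma}\ell_i^\gamma=\tau_i^\gamma$, so Hölder's inequality shows that this point is feasible. Its objective value is $\mathbb E[g_\tau(Z)]$. Hence the optimal value is at most $\Phi(\tau)$.

Second, take any feasible point, any $b\ge0$, and any quadratic $q\le g_b$. Since $q$ is concave and each $W_i$ is positive semidefinite,

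$$\mathbb E[q(Z)]\le\sum_{i:\,p_i>0}p_i\,q(d_i/p_i)\le\sum_{i:\,p_i>0}p_i\Big(\frac{b_i}{\ell_i(d_i/p_i)}\Big)^\alpha\le\sum_{i=0}^N\eta_i\Big(\frac{b_i}{\tau_i}\Big)^\alpha.$$

By duality, the last sum bounds $\Phi(b)$ from above. Taking $b=\tau$ identifies the optimal value.

Third, the concave function $\Phi(b)^{1/\alpha}$ lies below $[\sum_i\eta_i(\tau)(b_i/\tau_i)^\alpha]^{1/\alpha}$ and touches it at $b=\tau$. It therefore lies below the tangent plane of the latter function at $\tau$:

$$\Phi(b)^{1/\alpha}\le\Phi(\tau)^{1/\alpha-1}\sum_{i=0}^N\eta_i(\tau)\frac{b_i}{\tau_i}.$$

Thus (2) implies (9). Conversely, suppose that $\Phi(b(x))<1-\epsilon$. By (5), there is a positive $\tau\ge b(x)$ with $\Phi(\tau)<1-\epsilon$. For this $\tau$, the left-hand side of (9) is at most $\Phi(\tau)$ and the right-hand side exceeds $\Phi(\tau)$. □

*Remark 2* The proof also solves the separation problem for (9). If $b(\hat x)>0$, solving (8) once at $\tau=b(\hat x)$ either certifies that $\hat x$ is feasible or returns a violated inequality. If $b(\hat x)\ge0$ has zero components and $\hat x$ is infeasible, then $\tau=b(\hat x)+\delta\mathbf 1$ gives a violated inequality for all small $\delta>0$. The size of (8) is polynomial in $N$ and $T$.

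## 3 Representation of the two-sided ambiguous chance constraint

For a fixed row $a$, Theorem 1 shows that (3) is convex in $(u,v)$. We now prove convexity in $(a,u,v)$ jointly. For $y\in(0,1)$, define

$$L(c)=\max_{0\le e\le1}(c+e)(1-e^2)^{1/\alpha},\qquad K_y(c)=yL(c)+(1-y)L(-c),$$

$$D(e)=e(1-e^2)^{1/\alpha},\qquad j_y(t)=\min_{0<e\le\sqrt\epsilon}\frac{K_y(te)}{D(e)}.\tag{10}$$

We omit the subscript $y$ in proofs.

The function $L$ is convex and vanishes for $c\le-1$. For $c>-1$, its unique maximizer $e(c)\in(0,1)$ solves

$$\alpha(1-e^2)=2e(c+e).\tag{11}$$

Thus $e(\cdot)$ is a smooth decreasing bijection from $(-1,\infty)$ onto $(0,1)$, with $e(1)=\alpha/(\alpha+2)$, and $L'(c)=(1-e(c)^2)^{1/\alpha}$. It follows that $K$ is convex, $C^1$, positive, and coercive, and that $K-cK'>0$. Since $D(e)\to0$ as $e\to0$, the minimum in (10) is attained and $j$ is continuous. Also, $j\ge\min K>0$.

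The next lemma supports $K$ from below by rescaled copies of $L$.

**Lemma 3** *For every $c_0\in\mathbb R$, there are $G>0$ and $\lambda\in[-1,1]$ such that $K_y(c)\ge GL(\lambda c)$ for all $c$, with equality at $c_0$. Moreover, $|\lambda|=1$ if $|c_0|\ge1$.*

*Proof* First, we recover $\lambda$ from a logarithmic derivative. If $\lambda c>-1$, then the logarithmic derivative of $L(\lambda\,\cdot)$ at $c$ is $\zeta=\lambda/(\lambda c+e)$, where $e=e(\lambda c)$. By (11),

$$1-c\zeta=\frac{2e^2}{\alpha(1-e^2)},\tag{12}$$

and consequently

$$\lambda=\frac{e\zeta}{1-c\zeta}=\chi(c,\zeta):=\frac{\sqrt\alpha\,\zeta}{\sqrt{(1-c\zeta)(\alpha+2-\alpha c\zeta)}}.$$

Conversely, given $c\zeta<1$, define $e\in(0,1)$ by (12) and put $\lambda=\chi(c,\zeta)$. Then $\lambda c+e=e/(1-c\zeta)$. Hence $\lambda c>-1$, $e=e(\lambda c)$, and $L(\lambda\,\cdot)$ has logarithmic derivative $\zeta$ at $c$. The function $\chi$ is strictly increasing in $\zeta$ on $\{c\zeta<1\}$, because $\partial\chi/\partial\zeta$ is a positive multiple of $\alpha+2-(\alpha+1)c\zeta$.

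Second, let $\zeta=K'/K$ and $\lambda(c)=\chi(c,\zeta(c))$. This function is continuous, and it equals $\pm1$ for $\pm c\ge1$. We claim that it is nondecreasing. Let $|c|<1$ and $\beta=K-cK'$. Differentiating $\lambda=\sqrt\alpha K'/\sqrt{\beta(2K+\alpha\beta)}$ gives

$$\lambda'=\sqrt\alpha\,\frac{KK''\,(K+(\alpha+1)\beta)-(K')^2\beta}{[\beta(2K+\alpha\beta)]^{3/2}}.$$

So $\lambda'$ has the sign of $K''/K-\omega(\zeta)$, where

$$\omega(\zeta)=\frac{\zeta^2(1-c\zeta)}{\alpha+2-(\alpha+1)c\zeta}=\frac1{\alpha+1}\Big[\zeta^2-\frac{\zeta^2}{(\alpha+2)(1-\bar z\zeta)}\Big],\qquad\bar z=\frac{(\alpha+1)c}{\alpha+2}.$$

The same calculation applies to the functions $L(\pm c)$, for which $\lambda$ is constant. Let $\zeta_\pm$ be their logarithmic derivatives and let $w=yL(c)/K(c)$. We obtain

$$\zeta=w\zeta_++(1-w)\zeta_-,\qquad K''/K=w\,\omega(\zeta_+)+(1-w)\,\omega(\zeta_-).$$

It therefore suffices to show that the second divided difference of $(\alpha+1)\omega$ at $\zeta_-,\zeta,\zeta_+$ is nonnegative. This divided difference equals

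$$1-\frac1{(\alpha+2)(1-\bar z\zeta_-)(1-\bar z\zeta)(1-\bar z\zeta_+)}.\tag{13}$$

By (11), the numbers $z_\pm=1/\zeta_\pm=c\pm e(\pm c)$ satisfy $z_-<0<z_+$, and they are the roots of $\alpha(1-(z-c)^2)=2z(z-c)$. Their sum is $2\bar z$, so

$$1-\bar z\zeta_\pm=\frac{|z_+|+|z_-|}{2|z_\pm|}.$$

These two numbers have product at least 1, and each exceeds $1/2$. The factor $1-\bar z\zeta$ lies between them. Hence (13) is positive, which proves the claim.

Finally, put $\lambda=\lambda(c_0)$ and $G=K(c_0)/L(\lambda c_0)$. The interval $\{c:\lambda c>-1\}$ contains $c_0$. By the first two steps, the derivative of $\log K(c)-\log L(\lambda c)$ on this interval is nonpositive to the left of $c_0$ and nonnegative to the right. Outside this interval, $L(\lambda c)=0$. □

**Lemma 4** *The function $j_y$ is convex. Suppose that $j_y(t_0)$ is attained at some $e_0<\sqrt\epsilon$, and let $(G,\lambda)$ be given by Lemma 3 at $c_0=t_0e_0$. Then $e_0=e(\lambda c_0)$, and $G(\lambda t+1)$ is a supporting line of $j_y$ at $t_0$.*

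*Proof* Stationarity of (10) at $e_0$ is precisely equation (12) with $c=c_0$, $e=e_0$, and $\zeta=K'(c_0)/K(c_0)$. Hence $e_0=e(\lambda c_0)$. For all $t$ and $e$, Lemma 3 and the definition of $L$ give

$$\frac{K(te)}{D(e)}\ge\frac{G\,L(\lambda te)}{D(e)}\ge G(\lambda t+1),$$

with equality at $(t_0,e_0)$. This proves the second statement.

Let $X$ be the closed set on which $j$ equals its convex envelope. At each point of $X$, the function $j$ has a supporting line. By the second statement, on the open complement of $X$ it coincides with the convex function $K(t\sqrt\epsilon)/D(\sqrt\epsilon)$. Lemma 1 therefore applies at every point with an affine lower function. □

Let

$$\mathcal A_y=\{(A,G):\ G\ge|A|,\ \ At+G\le j_y(t)\ \ \forall t\in\mathbb R\}.$$

This set depends only on $\alpha$, $\epsilon$, and $y$.

**Theorem 3** *Under Assumption 2, two-sided ACC (3) is equivalent to the SOC constraints*

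$$A\,\nu^\top a(x)+\sqrt{G^2-A^2}\,\|\Lambda a(x)\|\le\frac{y\,u(x)+(1-y)\,v(x)}{(1-\epsilon)^{1/\alpha}},\qquad\forall y\in(0,1),\ \forall(A,G)\in\mathcal A_y.\tag{14}$$

*If in addition $\epsilon\le(\alpha/(\alpha+2))^2$, then (3) holds if and only if there exist $c,S\in\mathbb R$ such that*

$$\left\|\begin{bmatrix}\nu^\top a(x)-c\\ \Lambda a(x)\end{bmatrix}\right\|\le\sqrt\epsilon\,S,\qquad\begin{aligned}(1-e^2)^{1/\alpha}(eS+c)&\le u(x),\\ (1-e^2)^{1/\alpha}(eS-c)&\le v(x),\end{aligned}\qquad\forall e\in[0,1].\tag{15}$$

*Proof* If $a(x)=0$, all three conditions hold. Otherwise, let $m=\nu^\top a(x)$ and $\sigma=\|\Lambda a(x)\|>0$. Let $\mathcal S$ be the set of $(u,v)\in\mathbb R^2_+$ that satisfy (3) for this row. It is closed and upward closed, and it is convex by Theorem 1. Such a set is determined by its supporting half-planes with strictly positive normals. Indeed, a nonnegative normal that strictly separates a point from it still does so after a small positive perturbation.

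First, we compute these half-planes. By projection and duality, $(u,v)\in\mathcal S$ if and only if some univariate quadratic $q$ has expectation $1-\epsilon$ under mean $m$ and variance $\sigma^2$, and satisfies

$$q(z)\le1,\qquad-v\le z\,[q(z)]_+^{1/\alpha}\le u,\qquad\forall z\in\mathbb R.$$

Here a dual solution with a larger expectation has been scaled down. Such a $q$ is strictly concave, so $q(z)=h(1-(z-c)^2/S^2)$ with $0<h\le1$ and $S>0$. Put $R=R(c)=\sqrt{(m-c)^2+\sigma^2}$ and $e=R/S$. Then $h(1-e^2)=1-\epsilon$, and the conditions on $q$ become

$$0<e\le\sqrt\epsilon,\qquad u\ge(1-\epsilon)^{1/\alpha}\frac{R\,L(ce/R)}{D(e)},\qquad v\ge(1-\epsilon)^{1/\alpha}\frac{R\,L(-ce/R)}{D(e)}.$$

Consequently,

$$\min_{(u,v)\in\mathcal S}\{yu+(1-y)v\}=(1-\epsilon)^{1/\alpha}\min_{c\in\mathbb R}R(c)\,j\big(c/R(c)\big).\tag{16}$$

The minimum on the right is attained because its objective is continuous and coercive.

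Second, for $(A,G)\in\mathcal A_y$ and any $c$, the Cauchy–Schwarz inequality gives

$$R\,j(c/R)\ge Ac+GR\ge Am+\sqrt{G^2-A^2}\,\sigma.\tag{17}$$

Now let $c$ be optimal in (16). Let $t_0=c/R$, let $e_0$ attain $j(t_0)$, and put $c_0=t_0e_0$. The convex function $j$ lies below the $C^1$ function $K(te_0)/D(e_0)$ and touches it at $t_0$. So $j$ is differentiable at $t_0$, and its tangent $At+G$ has

$$G=\frac{K(c_0)-c_0K'(c_0)}{D(e_0)}>0.$$

Optimality of $c$ gives $A+G(c-m)/R=0$. Thus $|A|<G$, the pair $(A,G)$ belongs to $\mathcal A_y$, and both inequalities in (17) are equalities. Together with (16), this proves (14).

Third, suppose that $\sqrt\epsilon\le\alpha/(\alpha+2)$. If $e_0<\sqrt\epsilon$, then Lemma 4 gives $\lambda=A/G\in(-1,1)$, and so $|c_0|<1$ by Lemma 3. But then

$$e_0=e(\lambda c_0)>e(1)=\frac\alpha{\alpha+2},$$

a contradiction. Hence $e_0=\sqrt\epsilon$, that is, $h=1$.

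It follows that, for every $y$, the minimum in (16) is attained in the set $\mathcal S'$ of pairs $(u,v)$ described by (15). The quadratic $1-(z-c)^2/S^2$ shows that $\mathcal S'\subseteq\mathcal S$. The set $\mathcal S'$ is convex and upward closed. It is also closed, because $S\ge0$ and the inequalities with $e=1/2$ bound $(c,S)$ in terms of $(u,v)$. Therefore $\mathcal S'=\mathcal S$. □

*Remark 3* For $\alpha\ge1$, representation (15) covers every $\epsilon\le1/9$. It has a single SOC constraint, and its linear inequalities can be separated by solving the quadratic equation (11) at $\pm c/S$. An auxiliary centering variable also appears in the representation without unimodality of Xie and Ahmed [18].

## 4 Extension to an infeasible mode

We return to ACC (1) and drop Assumption 2. In this section, $m=\nu^\top a$, $\sigma=\|\Lambda a\|$, and $\kappa=\sqrt{(1-\epsilon)/\epsilon}$. We first evaluate the worst-case probability for a negative right-hand side, using the classical interpolation method for moment bounds.

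**Proposition 3** *Let $a\ne0$ and $b<0$. If $m\ge b$, then $\inf_{\mathcal D_\xi}\mathbb P_\xi\{a^\top\xi\le b\}=0$. Otherwise, put $d=b-m>0$ and $w_*=\sigma^2/d-m$. Then*

$$\inf_{\mathbb P_\xi\in\mathcal D_\xi}\mathbb P_\xi\{a^\top\xi\le b\}=\frac{d^2}{d^2+\sigma^2}\Big[1-\Big(\frac{-b}{w_*}\Big)^\alpha\Big],\tag{18}$$

*and the infimum is attained when $a^\top Z$ is supported on $\{b,-w_*\}$.*

*Proof* Let $c=-b$, $Y=-a^\top Z$, and $f(y)=1-(c/y)^\alpha$. The probability in question is $\mathbb E[f(Y)\mathbf 1\{Y>c\}]$. If $m\ge b$, then $\mathbb E[Y]\le c$, and two-point laws make $\mathbb P\{Y>c\}$ arbitrarily small.

If $m<b$, then $w_*>c$. Let $q$ be the quadratic that agrees with $f$ at $c$ and is tangent to $f$ at $w_*$. For $y\ge c$, the Hermite remainder formula gives

$$f(y)-q(y)=\tfrac16f'''(\tilde y)(y-c)(y-w_*)^2\ge0$$

for some $\tilde y\ge c$. Since $f''<0$, the quadratic $q$ is concave. As $q(c)=0<q(w_*)$, we have $q\le0$ on $(-\infty,c]$. Thus $q$ is a minorant of the integrand that is tight at $c$ and $w_*$. The law with mass $d^2/(d^2+\sigma^2)$ at $w_*$ and the remaining mass at $c$ has the prescribed moments, so it is optimal. □

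**Theorem 4** *Let $\alpha\ge1$ and $\varphi(\tau)=(\tau-1)/(1-\tau^{-\alpha})$. With no restriction on the sign of $b(x)$, ACC (1) holds if and only if either (4) holds or there exists $w\in\mathbb R$ such that*

$$b(x)\le0,\qquad\left\|\begin{bmatrix}2\Lambda a(x)\\ b(x)-w-2\nu^\top a(x)\end{bmatrix}\right\|\le b(x)+w,\tag{19a}$$

$$(1-\epsilon)\big[\varphi'(\tau)\,w+(\tau\varphi'(\tau)-\varphi(\tau))\,b(x)\big]\le b(x)-\nu^\top a(x),\qquad\forall\tau>1.\tag{19b}$$

*Proof* The function $\varphi$ is increasing on $(1,\infty)$, because it is the reciprocal of a secant slope of the concave increasing function $1-\tau^{-\alpha}$. It is also convex. Indeed,

$$\varphi''(\tau)=\frac{\alpha\tau^{\alpha-2}n(\tau)}{(\tau^\alpha-1)^3},\qquad n(\tau)=(\alpha-1)(\tau^{\alpha+1}-1)-(\alpha+1)(\tau^\alpha-\tau),$$

where $n(1)=n'(1)=0$ and $n''(\tau)=\alpha(\alpha^2-1)\tau^{\alpha-2}(\tau-1)\ge0$.

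The SOC constraint in (19a) says that $b-m\ge0$, $w+m\ge0$, and $\sigma^2\le(b-m)(w+m)$. Letting $\tau\to\infty$ shows that (4) forces $b\ge0$, and for $b\ge0$ it is equivalent to (1) by [8, Theorem 1]. Two cases remain.

*Case 1* Let $b=0$. We show that (19) adds no new points. Since $\varphi'(\tau)\to1$ as $\tau\to\infty$, (19b) gives $(1-\epsilon)w\le-m$. Together with (19a), this yields $m+\kappa\sigma\le0$, which implies (4).

*Case 2* Let $b<0$. If $a=0$, both (1) and (19a) fail. If $a\ne0$, then (19a) says that $d>0$ and $w\ge w_*$, where $w_*>-b$. By convexity of $\varphi$, (19b) then says that $(1-\epsilon)(-b)\varphi(-w/b)\le d$. Since $\varphi$ is increasing, we may take $w=w_*$. As $w_*+b=(d^2+\sigma^2)/d$, the resulting inequality states exactly that (18) is at least $1-\epsilon$. □

The last theorem shows when Assumption 2 is harmless, and that the disjunction in Theorem 4 cannot in general be replaced by a convex system.

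**Theorem 5** *Fix $\alpha>0$, $\epsilon\in(0,1)$, $\mu$, and $\Sigma$.*

1. *If $\|\Lambda^{-1}\nu\|\le\kappa$, then each of (1), (2), and (3) implies that its right-hand sides are nonnegative. Hence Theorems 2 and 3, with these sign constraints appended, are exact without Assumption 2.*
2. *If $\|\Lambda^{-1}\nu\|>\kappa$ and $T\ge2$, then the set $\mathcal X$ of pairs $(a,b)$ satisfying (1) is nonconvex. Moreover, it is NP-hard to decide the feasibility of a finite system of linear inequalities and constraints (1), with continuous variables and rational affine maps.*

*Proof* By Proposition 3,

$$(a,b)\in\mathcal X\ \text{ and }\ b<0\quad\Longrightarrow\quad-m>d>\kappa\sigma.\tag{20}$$

Since $|m|\le\|\Lambda^{-1}\nu\|\,\sigma$, this proves part 1 for (1). It also covers (2) and (3), which imply (1) for each of their rows.

For part 2, we first prove nonconvexity. Let $\Delta(a)=\nu^\top a+\kappa\|\Lambda a\|$. This function is negative at $a_-=-\Lambda^{-2}\nu$ and positive at any nonzero $a_+$ orthogonal to $\nu$. The line through $a_-$ and $a_+$ avoids the origin and contains a point $a_0$ with $\Delta(a_0)=0$. As $b\uparrow0$, formula (18) at $a_-$ tends to $m^2/(m^2+\sigma^2)>1-\epsilon$. So $(a_-,b_-)\in\mathcal X$ for some $b_-<0$.

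Let $a_t=a_0+t(a_0-a_-)$ for small $t>0$. At $a_t$, the left-hand side of (4) is at most

$$\Delta(a_t)-\frac{\|\Lambda a_t\|}{2\epsilon\kappa}\,\tau^{-\alpha}\le C_1t-C_2\tau^{-\alpha}$$

for constants $C_1,C_2>0$. This bound is positive only if $\tau>(C_2/(C_1t))^{1/\alpha}$. Hence $(a_t,b_t)\in\mathcal X$ for $b_t=C_1t\,(C_1t/C_2)^{1/\alpha}=o(t)$. For small $t$, the convex combination

$$\frac{t\,(a_-,b_-)+(a_t,b_t)}{1+t}=\Big(a_0,\ \frac{tb_-+b_t}{1+t}\Big)$$

has a negative last coordinate. By (20) and $\Delta(a_0)=0$, it is not in $\mathcal X$.

Second, we make the nonconvexity rational. The set $\mathcal X$ is closed, because each $\mathbb P_\xi\{a^\top\xi\le b\}$ is upper semicontinuous in $(a,b)$. The segment just constructed therefore contains distinct points $P_0,P_1\in\mathcal X$ with no point of $\mathcal X$ strictly between them.

If $(a,b)\in\mathcal X$ with $a\ne0$, then $(a,b')$ is interior to $\mathcal X$ for $b'$ slightly larger than $b$. For $b\ge0$, this holds because (4) bounds $b$ below by a Lipschitz function of $a$. For $b<0$, the worst-case law at $b'$ gives positive probability to $\{b<a^\top\xi\le b'\}$. So the continuous expression (18) exceeds $1-\epsilon$ at $(a,b')$. After a small perturbation, we may thus take $P_0,P_1\in\mathcal X$ rational, with

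$$(1-s)P_0+sP_1\notin\mathcal X,\qquad\forall s\in[1/4,3/4].$$

Third, we reduce from 3-SAT. For each Boolean variable, introduce $x_k\in[0,1]$ and the ACC $(1-x_k)P_0+x_kP_1\in\mathcal X$. Give the two literals of this variable the values $x_k$ and $1-x_k$. Require the literal values in each clause to sum to at least 1. A satisfying assignment gives a feasible 0–1 point. Conversely, at a feasible point every clause has a literal of value at least $1/3$, and hence of value above $3/4$. Rounding then gives a satisfying assignment. □

## 5 Future research

Like (4), the representations in this paper are semi-infinite. We do not know whether joint ACC (2) has a finite conic representation of polynomial size when $\alpha>1$. It would also be useful to identify further families of decision-dependent rows, beyond the two-sided case, for which a joint ACC is convex.

## References

1. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)
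2. Colesanti, A.: From the Brunn–Minkowski inequality to a class of Poincaré-type inequalities. Commun. Contemp. Math. **10**, 765–772 (2008)
3. Dharmadhikari, S., Joag-Dev, K.: Unimodality, Convexity, and Applications. Academic Press (1988)
4. Hanasusanto, G.A.: Decision making under uncertainty: robust and data-driven approaches. Ph.D. thesis, Imperial College London (2015)
5. Hanasusanto, G.A., Roitch, V., Kuhn, D., Wiesemann, W.: Ambiguous joint chance constraints under mean and dispersion information. Oper. Res. **65**, 751–767 (2017)
6. Ion, R.A., Klaassen, C.A.J., van den Heuvel, E.R.: Sharp inequalities of Bienaymé–Chebyshev and Gauß type for possibly asymmetric intervals around the mean. arXiv:2208.08813 (2022)
7. Isii, K.: On sharpness of Tchebycheff-type inequalities. Ann. Inst. Stat. Math. **14**, 185–197 (1962)
8. Li, B., Jiang, R., Mathieu, J.L.: Ambiguous risk constraints with moment and unimodality information. Math. Program. **173**, 151–192 (2019)
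9. Li, B., Jiang, R., Mathieu, J.L.: Distributionally robust chance constrained optimal power flow assuming unimodal distributions with misspecified modes. arXiv:1809.07254 (2018)
10. Li, B., Jiang, R., Mathieu, J.L.: The value of including unimodality information in distributionally robust optimal power flow. arXiv:1811.10217 (2018)
11. Popescu, I.: Robust mean–covariance solutions for stochastic optimization. Oper. Res. **55**, 98–112 (2007)
12. Shapiro, A.: On duality theory of conic linear problems. In: Goberna, M.Á., López, M.A. (eds.) Semi-Infinite Programming, pp. 135–165. Kluwer (2001)
13. Shen, H., Jiang, R.: Convex chance-constrained programs with Wasserstein ambiguity. Optimization Online (2021)
14. Shen, H., Jiang, R.: Wasserstein two-sided chance constraints with an application to optimal power flow. arXiv:2204.00191 (2022)
15. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
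16. Van Parys, B.P.G., Goulart, P.J., Kuhn, D.: Generalized Gauss inequalities via semidefinite programming. Math. Program. **156**, 271–302 (2016)
17. Vandenberghe, L., Boyd, S., Comanor, K.: Generalized Chebyshev bounds via semidefinite programming. SIAM Rev. **49**, 52–64 (2007)
18. Xie, W., Ahmed, S.: Distributionally robust chance constrained optimal power flow with renewables: a conic reformulation. IEEE Trans. Power Syst. **33**, 1860–1867 (2018)
19. Xie, W., Ahmed, S.: On deterministic reformulations of distributionally robust joint chance constrained optimization problems. SIAM J. Optim. **28**, 1151–1182 (2018)
20. Yang, L., Xu, Y., Zhou, J., Sun, H.: Distributionally robust frequency constrained scheduling for an integrated electricity-gas system. arXiv:2109.14317 (2021)
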